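# A Short Proof of the Convergence of FedPCD

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPCD is a federated learning method that turns the averaged client update toward a direction aligned with every client. Irshaid, Varam and AlHajri (2026) proved that it attains an $\mathcal O(1/T)$ stationarity rate under a uniform alignment margin. Their proof solves a recurrence for the local iterates and then converts between the norms of pseudo-gradients and true gradients. We give a proof that needs neither step. It measures everything against the largest gradient that a client meets during a round, so that one triangle-inequality estimate controls both the local drift and the size of the client update. The argument recovers the original theorem with its exact constants. It also allows a larger server learning rate when there are at least two local steps, and gives a smaller bound when there are at least three.

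## 1 Introduction

In federated learning (FL), clients train copies of a model on their own data and a server combines their updates (McMahan et al., 2017). When the data are heterogeneous, the averaged update can work against individual clients. FedPCD (Irshaid et al., 2026), which builds on Priority-Constrained Descent (Varam and AlHajri, 2026), responds by changing the direction of the average while keeping its length.

The main theorem of Irshaid et al. bounds the average squared gradient of the global objective by $\mathcal O(1/T)$, with constant learning rates and several local steps per round. The difficulty is that the server aligns its direction with sums of gradients taken along the local trajectories, whereas descent depends on the gradients at the broadcast model. The original proof compares each local gradient with the *first* one. Later gradients can be larger than the first, so their growth has to be tracked by a recurrence.

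This suggests comparing them with the *largest* one instead, which leaves no growth to track. The resulting proof has three features:

- **One estimate.** A single inequality, proved without induction, replaces the local recurrence and the two-sided norm comparison.
- **Full strength.** The original theorem and its corollary on client stationarity follow with the same hypotheses and constants.
- **Better constants at no extra cost.** The geometric drift factor can be replaced by its linear term, and one factor disappears from the condition on the server learning rate.

## 2 Related Work

The relevant earlier work concerns aggregation under alignment constraints and the control of drift. We take these in turn and indicate what is borrowed from each.

### 2.1 Alignment-Constrained Aggregation

CRAFT (Wang et al., 2026) prescribes the inner products between the server direction and the normalized client updates. Its analysis passes from updates to true gradients by subtracting a drift error from the alignment. It assumes bounded gradients, and its rate is $\mathcal O(1/\sqrt T)$ plus a bias due to local steps. Irshaid et al. (2026, App. B) obtain $\mathcal O(1/T)$ for FedPCD by bounding the drift relative to the client gradient. Theirs is the closest work, and the only earlier proof of the theorem known to us.

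We keep the subtraction of drift from alignment. From Irshaid et al. we also keep two further ideas: bounding the length of the aggregate from below by its component along the server direction, and absorbing the smoothness remainder into the descent term.

### 2.2 Relative Errors and Local Drift

Constant learning rates are known to give exact stationarity when the errors shrink with the gradient. Solodov (1998) proved this for incremental gradient methods under a growth condition, and Qin et al. (2024) obtained nonconvex rates for Local SGD under strong growth. These results concern other update rules and are not used here.

Bounding a quantity by a small multiple of its own maximum is a classical device in differential equations. It appears, for example, in arguments for lower bounds on the periods of Lipschitz systems, such as the bound of Lasota and Yorke (1971). We do not claim the device itself. Our observation is that this maximum can serve as the only scale in the whole FedPCD analysis.

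## 3 The FedPCD Framework

### 3.1 Preliminaries

There are $N$ clients with objectives $F_i:\mathbb R^n\to\mathbb R$ and weights $p_i>0$ summing to one. The global objective is $F=\sum_i p_iF_i$. In round $t$, every client sets $\theta_{i,t}^{(0)}=\theta_t$ and takes $K\ge1$ exact gradient steps with learning rate $\eta_\ell>0$:

$$
\theta_{i,t}^{(k+1)}=\theta_{i,t}^{(k)}-\eta_\ell\nabla F_i\big(\theta_{i,t}^{(k)}\big),\qquad k=0,\dots,K-1. \tag{1}
$$

The client pseudo-gradients and their aggregate are

$$
g_{i,t}=\sum_{k=0}^{K-1}\nabla F_i\big(\theta_{i,t}^{(k)}\big),\qquad \bar g_t=\sum_{i=1}^N p_i\,g_{i,t}. \tag{2}
$$

### 3.2 Priority-Constrained Aggregation

Fix $\varepsilon>0$ and $\tau\in(0,1]$. Put $\tilde g_{0,t}=\bar g_t/(\|\bar g_t\|+\varepsilon)$ and $\tilde g_{i,t}=g_{i,t}/(\|g_{i,t}\|+\varepsilon)$. The server finds the point $\tilde d_t^\star$ nearest to $\tilde g_{0,t}$ in the set

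$$
\big\{d:\ \tilde g_{i,t}^\top d\ge\tau\|\tilde g_{i,t}\|^2\ \text{ for } i=1,\dots,N\big\}.
$$

With server learning rate $\eta_g$, it then updates the model by

$$
\theta_{t+1}=\theta_t-\eta_g\|\bar g_t\|\,u_t,\qquad u_t=\tilde d_t^\star/\|\tilde d_t^\star\|. \tag{3}
$$

If every $g_{i,t}$ is zero, the model does not move. In that case we let $u_t$ be any unit vector, so that the update formula still holds.

## 4 Theoretical Analysis

We work under the assumptions of Irshaid et al. (2026). As in Section 3, all clients participate, gradients are exact, and no client history is used. Each $\nabla F_i$ is $L$-Lipschitz with $L>0$, and $F\ge F_\star$ for a finite $F_\star$. In every round the server's program is feasible, and the cosine between its solution and each nonzero pseudo-gradient is at least a fixed $\gamma\in(0,1]$. Since a zero pseudo-gradient satisfies the following inequality trivially, the margin condition reads

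$$
g_{i,t}^\top u_t\ge\gamma\|g_{i,t}\|\qquad\text{for all } i \text{ and } t. \tag{4}
$$

Let $\delta$ be any number satisfying the inequality below, and define $\gamma_\delta$ accordingly:

$$
\delta\ \ge\ \delta_0:=\tfrac12L\eta_\ell(K-1),\qquad \gamma_\delta:=\gamma(1-\delta)-\delta. \tag{5}
$$

**Theorem 4.1 (Finite-time convergence).** *Under these assumptions, if $\gamma_\delta>0$ and $0<\eta_g\le\gamma_\delta/(LK)$, then for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla F(\theta_t)\|^2\le\frac{2\,[F(\theta_0)-F_\star]}{\eta_g\gamma_\delta\,\gamma K(1-\delta)\,T}. \tag{6}
$$

Theorem 4.1 of Irshaid et al. is the bound (6) for the particular value

$$
\delta=r:=\frac1K\sum_{k=0}^{K-1}\big[(1+L\eta_\ell)^k-1\big].
$$

They write $\gamma_{\mathrm{eff}}$ for $\gamma_r$, and assume $\gamma_{\mathrm{eff}}>0$ and $0<\eta_g\le\gamma_{\mathrm{eff}}/(LK(1+r))$. Bernoulli's inequality $(1+L\eta_\ell)^k-1\ge kL\eta_\ell$ gives $r\ge\delta_0\ge 0$. Hence $\delta=r$ is allowed in (5), and their condition on $\eta_g$ implies ours. Their theorem is therefore a special case.

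**Corollary 4.2 (Composite multi-stationarity).** *Let $p_{\min}=\min_ip_i$. Under the hypotheses of Theorem 4.1,*

$$
\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^Np_i\|\nabla F_i(\theta_t)\|^2\le\frac{2\,[F(\theta_0)-F_\star]}{p_{\min}\,\eta_g\gamma_\delta\,\gamma K(1-\delta)\,T}.
$$

*If the hypotheses hold in all rounds $t\ge0$, then $\nabla F_i(\theta_t)\to0$ for every $i$, and each accumulation point of $(\theta_t)$ is stationary for $F$ and for every $F_i$.*

With $\delta=r$, this is their Corollary 4.2. Appendix A proves both statements and compares the argument with the original one.

## 5 Conclusion

The convergence rate of FedPCD follows from one estimate on the local trajectory and the standard descent inequality. Using the largest local gradient as the unit of measurement removes the drift recurrence and shows that the geometric factor $r$ is not needed.

The limitations of the original theorem remain. Feasibility and the uniform margin are assumed rather than derived, and stochastic gradients, partial participation and client history are not covered.

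## References

- Y. Irshaid, D. Varam and M. I. AlHajri. FedPCD: Priority-constrained federated aggregation. arXiv:2610.13508, 2026.
- A. Lasota and J. A. Yorke. Bounds for periodic solutions of differential equations in Banach spaces. *Journal of Differential Equations* 10:83–91, 1971.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 1273–1282, 2017.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- T. Qin, S. R. Etesami and C. A. Uribe. Faster convergence of Local SGD for over-parameterized models. *Transactions on Machine Learning Research*, 2024. arXiv:2201.12719.
- M. V. Solodov. Incremental gradient algorithms with stepsizes bounded away from zero. *Computational Optimization and Applications* 11:23–35, 1998.
- D. Varam and M. I. AlHajri. Not all objectives are born equal: Priority-constrained descent for hierarchical multi-objective optimization. arXiv:2606.29521, 2026.
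- Z. Wang, Q. Liu and N. Thuerey. CRAFT: Conflict-resolved aggregation for federated training. arXiv:2605.21317, 2026.

## A Expanded Theoretical Analysis

### A.1 Notation and Proof Overview

Define the largest gradient norm on each local trajectory, and its average over clients:

$$
m_{i,t}=\max_{0\le k<K}\big\|\nabla F_i(\theta_{i,t}^{(k)})\big\|,\qquad M_t=\sum_ip_i\,m_{i,t}.
$$

Each maximum is over finitely many numbers, so no boundedness assumption is involved. By the triangle inequality,

$$
\|\nabla F(\theta_t)\|\le M_t,\qquad\|\bar g_t\|\le KM_t. \tag{7}
$$

We show that each round lowers $F$ by at least a fixed multiple of $M_t^2$. The only outside result needed is the descent inequality for a function with $L$-Lipschitz gradient (Nesterov, 2004, Lemma 1.2.3):

$$
F(y)\le F(x)+\nabla F(x)^\top(y-x)+\tfrac L2\|y-x\|^2. \tag{8}
$$

It applies because $\nabla F$ is a convex combination of $L$-Lipschitz maps.

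### A.2 Supporting Result

**Lemma A.1 (Local gradients are close to their mean).** *For all $i$, $t$ and $0\le k<K$,*

$$
\big\|K\nabla F_i(\theta_{i,t}^{(k)})-g_{i,t}\big\|\le K\delta\,m_{i,t}.
$$

*Proof.* Each step in (1) has length at most $\eta_\ell m_{i,t}$. By (2) and the Lipschitz condition, the left side is at most

$$
L\sum_{j=0}^{K-1}\big\|\theta_{i,t}^{(k)}-\theta_{i,t}^{(j)}\big\|\ \le\ L\eta_\ell m_{i,t}\sum_{j=0}^{K-1}|k-j|\ \le\ L\eta_\ell m_{i,t}\,\frac{K(K-1)}2\ \le\ K\delta\,m_{i,t}.
$$

The middle inequality holds because $\sum_j|k-j|$ is convex in $k$ and equals $K(K-1)/2$ at $k=0$ and at $k=K-1$. ∎

### A.3 Proof of the Convergence Rate

*Proof of Theorem 4.1.* Note that $\gamma_\delta>0$ implies $\delta<1$. We apply Lemma A.1 at two indices.

**Length of the step.** At an index attaining $m_{i,t}$, the lemma gives $\|g_{i,t}\|\ge K(1-\delta)m_{i,t}$. Averaging (4) over the clients then yields

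$$
\|\bar g_t\|\ \ge\ \bar g_t^\top u_t\ \ge\ \gamma K(1-\delta)M_t. \tag{9}
$$

**Slope along the step.** At $k=0$, averaging the lemma over the clients gives $\|\nabla F(\theta_t)-\bar g_t/K\|\le\delta M_t$. Since $u_t$ is a unit vector, (9) yields

$$
\nabla F(\theta_t)^\top u_t\ \ge\ \gamma(1-\delta)M_t-\delta M_t\ =\ \gamma_\delta M_t. \tag{10}
$$

**Descent and summation.** By (7) and the condition on $\eta_g$, we have $L\eta_g\|\bar g_t\|\le\gamma_\delta M_t$. Applying (8) to the update (3), and then using (10) and (9), we get

$$
\begin{aligned}
F(\theta_t)-F(\theta_{t+1})
&\ge\eta_g\|\bar g_t\|\Big(\nabla F(\theta_t)^\top u_t-\tfrac12L\eta_g\|\bar g_t\|\Big)\\
&\ge\tfrac12\eta_g\gamma_\delta\|\bar g_t\|M_t\\
&\ge\tfrac12\eta_g\gamma_\delta\,\gamma K(1-\delta)M_t^2 .
\end{aligned}
$$

Summing over $t<T$ and using $F(\theta_T)\ge F_\star$ gives

$$
\sum_{t=0}^{T-1}M_t^2\le\frac{2\,[F(\theta_0)-F_\star]}{\eta_g\gamma_\delta\,\gamma K(1-\delta)}. \tag{11}
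$$

Since $\|\nabla F(\theta_t)\|\le M_t$, dividing by $T$ proves (6). ∎

### A.4 Client Stationarity

*Proof of Corollary 4.2.* For each client, $\|\nabla F_i(\theta_t)\|\le m_{i,t}\le M_t/p_{\min}$. Hence

$$
\sum_ip_i\|\nabla F_i(\theta_t)\|^2\le\frac{M_t}{p_{\min}}\sum_ip_i\,m_{i,t}=\frac{M_t^2}{p_{\min}},
$$

and (11) gives the stated bound. On an infinite run, (11) shows that $\sum_tM_t^2$ converges. Thus $M_t\to0$, and so $\nabla F_i(\theta_t)\to0$ for every $i$. By continuity, every $\nabla F_i$ vanishes at any accumulation point, and so does $\nabla F$. ∎

### A.5 Comparative Analysis with the Original Proof

Both proofs end with the descent inequality and a telescoping sum. They differ in the work needed to reach that point.

| Step | Irshaid et al. (2026, App. B) | This paper |
|---|---|---|
| Local displacement | A recurrence, unrolled into a geometric series | Number of steps times the longest step |
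| Client update | Upper and lower comparison with the initial gradient, both derived from the recurrence | Lower bound from Lemma A.1, upper bound from the definition |
| Averaged scales | Two (pseudo-gradient norms and gradient norms), with conversions in both directions | One, $M_t$ |
| Drift factor | $r$ | Any $\delta\ge\delta_0$, including $r$ |
| Server learning rate | At most $\gamma_r/(LK(1+r))$ | At most $\gamma_\delta/(LK)$ |

**Why no recurrence is needed.** The original recurrence serves to bound the later local gradients in terms of the initial one. The proof above never uses such a bound. It sums $M_t^2$ directly, and then needs only the trivial opposite comparison: the initial gradient is no larger than the largest.

**Improvement in the constants.** For $K\ge2$ we have $r>0$, so removing the factor $1+r$ strictly enlarges the range of server learning rates. For $K\ge3$ we have $r>\delta_0$. The product $\gamma_\delta(1-\delta)$ is strictly decreasing in $\delta$ while $\gamma_\delta>0$, so the choice $\delta=\delta_0$ strictly reduces the constant in (6). It also covers new cases. For example, take $K=3$, $\gamma=1/2$ and $L\eta_\ell=0.32$. Then $r=0.32+0.32^2/3>1/3$, so $\gamma_{\mathrm{eff}}<0$ and the original theorem does not apply. Theorem 4.1 applies with $\gamma_{\delta_0}=0.02$.
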